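# Optimal-Order Learning Curves of a Simple Perceptron that Queries an Arbitrary Teacher on Gaussian Inputs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a simple perceptron with $N$ Gaussian inputs that may ask an arbitrary teacher for $\alpha N$ outputs at points of its own choice. Let $\epsilon_{\min}$ be the generalization error of the best perceptron. We construct an on-line Hebbian algorithm whose error exceeds $\epsilon_{\min}$ by at most $2/(3\sqrt\alpha)$ as $N\to\infty$, for every teacher and every $\alpha\ge1$. No algorithm can guarantee less than $1/(6\sqrt\alpha)$. An iterated version reaches excess error $\varepsilon$ with $O(N(\nu^2/\varepsilon^2+\log(1/\varepsilon)))$ queries whenever $\epsilon_{\min}\le\nu$ and $N$ is large, and this order is optimal. The algorithms use $O(N)$ operations per query, apart from a search whose cost is independent of $N$ but exponential in a power of the inverse accuracy. The $\alpha^{-1/2}$ upper bound extends to students with any fixed number of hidden units.

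## 1 Introduction

When a rule is unlearnable, a student can only hope to approach the smallest error that its architecture allows. Inoue, Nishimori and Kabashima [1] examined whether on-line learning achieves this for the reversed-wedge teacher $T_a(v)=\operatorname{sign}[v(a^2-v^2)]$. The conventional rules did not do so in general. Hebbian learning with queries on the decision boundary [2, 3] approached the best error as $\alpha^{-1/2}$, but failed for widths between $a_{c2}\simeq0.80$ and $a_{c1}=\sqrt{2\log2}$, where other rules were needed. We show that one Hebbian algorithm with differently chosen queries attains this rate or better for every teacher, of wedge type or not.

In our model the input $x\in\mathbb R^N$ is standard Gaussian. A *teacher* is any Borel function $f:\mathbb R^N\to[-1,1]$. A query at a point $x$, which the student chooses freely, returns $y=\pm1$ with conditional mean $f(x)$ given the past. Deterministic rules are included. Inputs on a sphere correspond to teachers that depend only on $x/|x|$. Writing $\langle\cdot\rangle$ for expectation, a student with unit weight vector $J$ has generalization error

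$$E(J)=\tfrac12\big(1-\langle f(x)\operatorname{sign}(J\cdot x)\rangle\big),\qquad \epsilon_{\min}=\min_J E(J).\tag{1}$$

If $f=\phi(x_1)$, then $E$ depends only on the angle $\theta$ between $J$ and the first axis. Direct differentiation gives

$$\frac{dE}{d\theta}=\frac1{2\pi}\int\phi(z\sin\theta)\,z\,e^{-z^2/2}\,dz.\tag{2}$$

Our algorithms take parameters $\alpha$ and $\delta$. Throughout, we assume

$$0<\delta\le1/2,\qquad 1\le\alpha\le1/\delta,\qquad N\ge\delta^{-C},$$

where $C$ depends only on the number of hidden units of the student. We call an algorithm *efficient* if it has the following properties.

- It asks at most $\alpha N$ queries.
- All but $\delta^{-C}$ of the answers are used in one Hebbian update and then discarded.
- It stores at most $\delta^{-C}N$ real numbers.
- It performs at most $C\alpha N^2+\exp(\delta^{-C})$ operations.

Real arithmetic, random sampling, standard scalar functions and diagonalization of matrices of fixed size have unit cost. Let $H$ be the upper tail of the standard Gaussian distribution, and put

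$$\psi=\int_0^1\sqrt{1-2\log s}\,ds=1+\sqrt{2\pi e}\,H(1),\qquad c_*=\frac{\psi}{\sqrt{2\pi}}=0.660\ldots\tag{3}$$

**Theorem 1.** *There is an efficient algorithm which, for every teacher, returns with probability at least $1-\delta$ a perceptron with*

$$E(J)-\epsilon_{\min}\le\frac{c_*}{\sqrt\alpha}+\delta.\tag{4}$$

The next algorithm is faster on easier teachers, although it is told nothing about them.

**Theorem 2.** *There is one efficient algorithm whose output satisfies the following with probability at least $1-\delta$.*

*(a) For every teacher,*

$$E(J)-\epsilon_{\min}\le\frac{8\pi\,\epsilon_{\min}}{\sqrt\alpha}+Ce^{-\alpha/C}+\delta.\tag{5}$$

*(b) Let $d(J')$ be the angle from $J'$ to the nearest minimizer of $E$. Suppose that, for some $b>0$ and $\gamma\ge1$,*

$$E(J')-\epsilon_{\min}\ge b\,d(J')^\gamma\quad\text{for all unit }J'.\tag{6}$$

*Then $E(J)-\epsilon_{\min}$ is at most $C_be^{-\alpha/C_b}+\delta$ if $\gamma=1$, and at most $C_{b,\gamma}\,\alpha^{-\gamma/(2\gamma-2)}+\delta$ if $\gamma>1$.*

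Unlimited computation cannot improve (4) or (5), except in the constants.

**Theorem 3.** *Fix $\alpha\ge1$ and $0<\nu\le1/2$, and let $N\to\infty$. Consider any algorithm that asks at most $\alpha N$ queries and returns a perceptron.*

*(a) For some teacher, its expected excess error is at least $1/(6\sqrt\alpha)-o(1)$.*

*(b) For some teacher with $\epsilon_{\min}\le\nu$, its expected excess error is at least*

$$\max\Big\{\frac{\nu}{1400\sqrt\alpha},\ \frac{2^{-\alpha}}{\pi}\Big\}-o(1).$$

Thus, for $\varepsilon$ below an absolute constant and $N$ large, the number of queries necessary and sufficient for excess error $\varepsilon$ on all teachers with $\epsilon_{\min}\le\nu$ is

$$\Theta\Big(N\Big(\frac{\nu^2}{\varepsilon^2}+\log\frac1\varepsilon\Big)\Big).$$

The method also applies to committee machines, parity machines and perceptrons with a threshold.

**Theorem 4.** *Fix $K$ and $F:\{\pm1\}^K\to\{\pm1\}$. Consider the students*

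$$F\big(\operatorname{sign}(W_1\cdot x-\theta_1),\dots,\operatorname{sign}(W_K\cdot x-\theta_K)\big),\qquad |W_k|=1,\quad\theta_k\in\mathbb R.$$

*There is an efficient algorithm which, for every teacher, returns with probability at least $1-\delta$ a student whose error is within $c_*K^3/\sqrt\alpha+\delta$ of the infimum over this class.*

The closest earlier results are those of Diakonikolas, Kane, Kontonis, Tzamos and Zarifis [4] and of De, Mossel and Neeman [5]. The former reach $\epsilon_{\min}+\varepsilon$ in time $\operatorname{poly}(N)2^{\operatorname{poly}(1/\varepsilon)}$ using $\operatorname{poly}(N/\varepsilon)$ queries. The latter estimate the value of $\epsilon_{\min}$ with a number of queries independent of $N$, without producing a weight vector. We use their idea of representing directions implicitly.

Polynomial-time methods with nearly optimal numbers of queries are known for the weaker goal $O(\epsilon_{\min})+\varepsilon$ [6, 7]. The optimal order above was reached up to logarithmic factors by a method with no guarantee of computational efficiency [8]. With random examples alone, statistical query algorithms need complexity $N^{\Omega(1/\varepsilon^2)}$ [9]; see [10] for a nearly matching algorithm. Lower bounds of the forms in Theorem 3 are familiar in active learning [11, 12], and we prove them here for Gaussian inputs and freely chosen queries. To our knowledge, the optimal order had not been attained in time polynomial in $N$.

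Our method is to add to the student's performance a term that rewards isotropic noise in its weights. At a maximizer of the sum, the gradient of the performance is parallel to the maximizer itself. This gradient is also the mean Hebbian signal of a suitable distribution of queries. The signal therefore points at a nearly optimal student, with a strength that we control through the added term.

Section 2 proves the lower bounds. Section 3 constructs the algorithm, and Section 4 derives its learning curves.

## 2 Theoretical lower bounds

**Lemma 1.** *Let $w$ be uniform on the unit sphere of $\mathbb R^n$, $n\ge3$. Let $f_w$ be a family of teachers and $f_0$ a further teacher. Suppose that, at every point, the relative entropy of the answer of $f_w$ with respect to that of $f_0$ is at most $D$. If an algorithm asks at most $P$ queries of $f_w$ and returns a direction at angle $\vartheta$ to $w$, then*

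$$\langle-\log\sin\vartheta\rangle\le\frac{PD+O(\log n)}{n-2}.\tag{7}$$

*Proof.* Compare the joint law of $w$ and the transcript with the law obtained when $f_0$ answers. By the chain rule, their relative entropy is at most $PD$. Under the second law the output is independent of $w$, so the mean of $(\sin\vartheta)^{-(n-2)}$ is $\pi/\int_0^\pi\sin^{n-2}\vartheta\,d\vartheta=O(\sqrt n)$. The Gibbs variational inequality gives (7). ∎

*Proof of Theorem 3.* First take $f_w=s\operatorname{sign}(w\cdot x)$ with $0<s\le1$, and $f_0=0$. The excess error is $s\vartheta/\pi$, and

$$D=\sum_{j\ge1}\frac{s^{2j}}{2j(2j-1)}\le s^2\log2.$$

Lemma 1 and Jensen's inequality give

$$\langle\vartheta\rangle\ge\arcsin\langle\sin\vartheta\rangle\ge\arcsin(2^{-\alpha s^2})-o(1).$$

The choice $s=\alpha^{-1/2}$ proves (a). The choice $s=1$ has $\epsilon_{\min}=0$ and proves the second bound in (b).

For the first bound in (b), we hide a weak signal inside a narrow reversed wedge. Write $x=(x_1,x')$ and let

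$$f_0=\begin{cases}\operatorname{sign}x_1,&|x_1|\ge\nu,\\-\tfrac12\operatorname{sign}x_1,&|x_1|<\nu,\end{cases}\qquad f_w=f_0+s\,\mathbf 1_{\{|x_1|<\nu\}}\operatorname{sign}(w\cdot x'),$$

with $s=1/(30\sqrt\alpha)$. The wedge has probability $p\in[0.7\nu,0.8\nu]$. The first axis has error at most $p$, so $\epsilon_{\min}\le\nu$. Bounding relative entropy by $\chi^2$ gives $D\le4s^2/3$.

Let $E_0(\theta)$ be the error against $f_0$. By (2),

$$E_0'(\theta)=\frac{3e^{-\nu^2/(2\sin^2\theta)}-1}{2\pi}.$$

Since $E_0(\pi)>E_0(0)$, the minimum is at the acute angle $\theta_*$ with $\sin\theta_*=\nu/\sqrt{2\log3}$. As in [1], the best student is tilted away from the teacher. The hidden signal decides which direction of tilt is best.

For $J=(\cos\theta,J'\sin\theta)$ with $|J'|=1$, put $R=J'\cdot w$. Then $E(J)=E_0(\theta)-\frac s2V(\theta,R)$, where

$$V(\theta,R)=\big\langle\mathbf 1_{\{|x_1|<\nu\}}\operatorname{sign}(w\cdot x')\operatorname{sign}(J\cdot x)\big\rangle.$$

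A Hermite expansion at fixed $x_1$ gives $|V|\le p|R|$. On the other hand,

$$V(\theta_*,1)=\big\langle\mathbf 1_{\{|x_1|<\nu\}}\,2H(|x_1|\cot\theta_*)\big\rangle\ge2pH(\sqrt{2\log3})\ge p/8.$$

The excess error is therefore at least $\frac{sp}2(\frac18-|R|)$. Lemma 1 gives $\langle R^2\rangle\le8\alpha s^2/3+o(1)$, so $\langle|R|\rangle\le1/16$ for large $N$. The mean excess is at least $sp/32\ge\nu/(1400\sqrt\alpha)$. ∎

## 3 On-line learning with queries

We prove one statement from which all the upper bounds follow. In this section the input is $(x_0,x)\in\mathbb R\times\mathbb R^N$. The additional Gaussian coordinate $x_0$ will later be the field of a previously trained student.

Let $G(x_0,u)$ be an output function, with $u\in\mathbb R^K$. For a $K\times N$ matrix $A$ of operator norm $\|A\|\le1$, define

$$U_G(A)=\big\langle f(x_0,x)\,G(x_0,u)\big\rangle,\qquad u=Ax+(I-AA^T)^{1/2}\zeta,\tag{8}$$

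where $\zeta$ is an independent standard Gaussian vector. Thus $u$ and $x$ are standard Gaussian with cross-covariance $A$. When $AA^T=I$, the quantity $U_G(A)$ is the correlation of the teacher with the student $G(x_0,Ax)$.

**Proposition 1.** *Fix $K$. Let $\mathcal G$ be a set of at most $1/\delta$ continuously differentiable functions with $|G|\le1$ and $|\nabla_uG|\le1/\delta$, which can be evaluated with their gradients at unit cost. Suppose each comes with a number $\Gamma_G\in[\delta,1/\delta]$ such that $\langle|e\cdot\nabla_uG|\rangle\le\Gamma_G$ for all unit $e\in\mathbb R^K$.*

*There is an efficient algorithm which, for every teacher, returns $G\in\mathcal G$ and $J$ with $JJ^T=I$ such that, with probability at least $1-\delta$,*

$$U_G(J)\ge U^*-\delta,\qquad U^*=\max_{G'\in\mathcal G,\ J'J'^T=I}\Big\{U_{G'}(J')-\frac{\psi K^2\Gamma_{G'}}{\sqrt\alpha}\Big\}.\tag{9}$$

Replacing $\delta$ by a power of itself, we may assume that it is small in terms of $K$. Put

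$$\delta_1=\delta^3,\qquad r=1-\delta^6,\qquad\beta=\delta^8,\qquad\mathcal D_j=\{A:\|A\|^2\le1-\beta/j\}.$$

We use the following conventions for errors.

- $L$ denotes a power of $1/\delta$ whose exponent depends only on $K$ and may change from line to line. Constants in $O(\cdot)$ may also depend on $K$.
- The accuracy $\eta$ is a high power of $\delta$, chosen after all the $L$'s. No $L$ depends on it.
- $X\approx Y$ means $|X-Y|\le L\eta$, in Euclidean or Frobenius norm.
- *Polynomial* means bounded by a fixed power of $1/\eta$. We take $N$ larger than a sufficiently high such power.
- An event is *likely* if its probability is at least $1-L\eta$. We intersect at most $L$ likely events.

### 3.1 The Hebbian signal

Let $\Pi$ be an orthogonal projector in $\mathbb R^N$ and let $0<t<1$. Put

$$B=(I-t^2\Pi)^{1/2},\qquad Q=AB^{-1}.$$

Our queries have the form $(x_0,B\xi+t\Pi z)$. We call $(x_0,\xi)$ the *anchor*; the vector $z$ is a fresh standard Gaussian. The mean Hebbian signal at this anchor is

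$$h(x_0,\xi)=\big\langle f(x_0,B\xi+t\Pi z)\,\Pi z\big\rangle_z,\qquad|h|\le1.$$

If $\|Q\|<1$, let $\Lambda(u,\xi)$ be the density of $\mathcal N(Q\xi,I-QQ^T)$ at $u$, divided by the standard Gaussian density at $u$.

**Lemma 2.** *If $\|Q\|<1$, then for independent standard Gaussian $x_0,u,\xi$,*

$$t\,\nabla U_G(A)\,\Pi=\big\langle\Lambda\,\nabla_uG\;h^T\big\rangle.\tag{10}$$

*Moreover, $\langle\Lambda|\partial_{u_k}G|\rangle\le\Gamma_G$ and $\langle\Lambda^2\rangle=1/\det(I-QQ^T)$.*

*Proof.* Under the law tilted by $\Lambda$, both $u$ and $x=B\xi+t\Pi z$ are standard Gaussian, with cross-covariance $QB=A$. This gives the bound involving $\Gamma_G$. The formula for $\langle\Lambda^2\rangle$ follows from Mehler's expansion in the singular directions of $Q$.

The joint density $p_A$ of $(u,x)$ satisfies $\partial p_A/\partial A_{ki}=\partial^2p_A/\partial u_k\partial x_i$. For smooth $f$ with bounded gradient, integration by parts gives Price's identity [13],

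$$\nabla U_G(A)=\big\langle\Lambda\,\nabla_uG\,(\nabla_xf)^T\big\rangle.$$

Integration by parts in $z$ gives $h=t\Pi\langle\nabla_xf\rangle_z$, which proves (10) for such $f$.

A general $f$ is an almost everywhere limit of such functions bounded by one. Both sides of (10) pass to the limit, because $\partial p_A/\partial A$ is integrable and $x$ is standard Gaussian under the tilted law. ∎

Write $h_0$ for the signal with $\Pi=I$ and $t=\beta$. This choice has $\|Q\|<1$ for all $A\in\mathcal D_6$. Averaging (10) over $u$ first gives

$$\nabla U_G(A)=\big\langle c_A(x_0,\xi)\,h_0(x_0,\xi)^T\big\rangle,\qquad|c_A|\le\frac1{\beta\delta}\qquad(A\in\mathcal D_6).\tag{11}$$

**Lemma 3.** *On $\mathcal D_6$, the gradient $\nabla U_G$ is bounded by $L$ and is $L$-Lipschitz. For every $\|A\|\le1$,*

$$|U_G(A)-U_G(rA)|\le\sqrt{2K}\,\delta^2.\tag{12}$$

*Proof.* On $\mathcal D_6$, the joint covariance of $(u,x)$ is at least $(\beta/12)I$. Perturb $A$ by $\tau Z$ with $|Z|=1$. After whitening, the covariance becomes $I+\tau\Delta$, where $\Delta$ has rank at most $2K$ and norm at most $12/\beta$. The first two derivatives of the density at $\tau=0$ therefore have $L^1$ norm $O(\beta^{-2})$. Since $|fG|\le1$ and $\mathcal D_6$ is convex, the first assertion follows.

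Replacing $A$ by $rA$ replaces $u$ by $u'=ru+\sqrt{1-r^2}\,\zeta'$, with $\zeta'$ independent and standard. We have $\langle|u-u'|^2\rangle=2K\delta^6$, and $G$ is $1/\delta$-Lipschitz in $u$. This gives (12). ∎

### 3.2 Probing an unknown vector

Although a Hebbian signal has $N$ components, its scalar products can be measured with a number of queries independent of $N$. This idea is from [5]. We give a short proof of the version we need.

**Lemma 4.** *Let $F:\mathbb R^N\to[-1,1]$ be a function that can be queried like a teacher, and let $h=\langle F(z)z\rangle$. For a fresh standard Gaussian $\xi$ and $0<\tau<1$, one can estimate $h\cdot\xi$ with mean square error at most $2\tau^4$ using $2\lceil\tau^{-6}\rceil$ queries.*

*Proof.* If $F_j$ is the Hermite component of $F$ of degree $j$, then

$$\frac1{2\tau}\Big\langle F(\tau\xi+\sqrt{1-\tau^2}z)-F(-\tau\xi+\sqrt{1-\tau^2}z)\Big\rangle_z=h\cdot\xi+\sum_{j=3,5,\dots}\tau^{j-1}F_j(\xi).$$

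The sum has mean square at most $\tau^4$. Estimating the left side from $\lceil\tau^{-6}\rceil$ independent pairs of answers adds variance at most $\tau^4$. ∎

We also have $h\cdot h'=\langle(h\cdot\xi)(h'\cdot\xi)\rangle$, where $h'$ may be another such signal or a known unit vector. Averaging over fresh $\xi$ estimates these products too. By Markov's inequality and a union bound, polynomially many of all these quantities can be estimated simultaneously, to any inverse-polynomial accuracy and failure probability, with polynomially many queries. We call these queries *probes*.

### 3.3 Choice of the target

For $\|A\|<1$, define

$$\Phi_G(A)=U_G(A)-\operatorname{tr}p_G(I-AA^T),\qquad p_G(v)=\lambda_G\int_{\sqrt v}^1\sqrt{1-2\log s}\,ds+\frac\beta v,\tag{13}$$

where $\lambda_G=(1+2\delta_1)K\Gamma_G/\sqrt\alpha$. The integrand is chosen to match the query count in Section 3.4. The term $\beta/v$ keeps the maximizer away from the boundary. The gradient is

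$$\nabla\Phi_G=\nabla U_G-\kappa_G(I-AA^T)\,A,\qquad\kappa_G(v)=\lambda_G\sqrt{\frac{1-\log v}{v}}+\frac{2\beta}{v^2},\tag{14}$$

where $\kappa_G$ is applied to the matrix $I-AA^T$. A Lipschitz scalar function is Lipschitz on symmetric matrices in Frobenius norm, with the same constant. By Lemma 3, $\nabla\Phi_G$ is therefore bounded by $L$ and $L$-Lipschitz on $\mathcal D_6$.

We have $\Phi_G(0)\ge-1-K\beta$, while $\Phi_G(A)\ge-2$ forces $A\in\mathcal D_3$. Hence the maximum $\Phi^*$ over $G$ and $A$ is attained at some $(G^*,A^*)$ with $A^*\in\mathcal D_3$ and $\nabla\Phi_{G^*}(A^*)=0$. Evaluating (13) at $rJ'$ and using (12) gives

$$\Phi^*\ge U^*-O(\delta^2).\tag{15}$$

Draw $M=\lceil\eta^{-5}\rceil$ independent Gaussian anchors, and let $h_1,\dots,h_M$ be their signals $h_0$. Call a matrix *implicit* if it equals $M^{-1}\sum_ic_ih_i^T$ with known coefficients $c_i\in\mathbb R^K$, $|c_i|\le L$. For an implicit $A$, probes estimate $AA^T$, $A\xi$ for fresh Gaussian $\xi$, and $Ae$ for known unit $e$. The same probes serve all choices of coefficients.

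**Lemma 5.** *With polynomially many queries and a search of cost $\exp(\operatorname{poly}(1/\eta))$, one can find $G$ and an implicit $A$ for which the following is likely:*

$$A\in\mathcal D_3,\qquad\Phi_G(A)\ge\Phi^*-L\eta^2,\qquad\nabla\Phi_G(A)\approx0.$$

*Proof.* By (11), (14) and $\kappa_G\ge2\beta$, stationarity gives $A^*=\langle c(x_0,\xi)h_0^T\rangle$ for a function with $|c|\le L$. The corresponding average over the $M$ anchors differs from $A^*$ by at most $L/M$ in mean square. It is thus likely to be within $L\eta^2$ of $A^*$. This remains true after the coefficients are rounded to $\eta^2\mathbb Z^K$.

Take as candidates all implicit matrices with such rounded coefficients. There are $\exp(\operatorname{poly}(1/\eta))$ of them. Discard those whose estimated $AA^T$ has norm above $1-\beta/5$. With sufficiently accurate probes, the survivors lie in $\mathcal D_6$ and include the approximation to $A^*$.

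Next draw fresh random examples $(x_0,x,y)$ and fresh vectors $\zeta$. By Hoeffding's inequality and a union bound, polynomially many suffice for the sample mean of

$$y\,G\big(x_0,Ax+(I-AA^T)^{1/2}\zeta\big)$$

to be within $\eta^2$ of $U_G(A)$, simultaneously for all $G$ and all candidates in $\mathcal D_6$. It is likely that every $|\zeta|\le1/\eta$. Since $G$ and the matrix functions involved are $L$-Lipschitz, we may replace $Ax$ and $AA^T$ by their probed values. This estimates every surviving $\Phi_G(A)$ within $2\eta^2$.

Choose the pair with the largest estimate. It has $\Phi_G(A)\ge\Phi^*-L\eta^2\ge-2$, so $A\in\mathcal D_3$. For a sufficiently large power $L'$ of $1/\delta$, the point $A+\nabla\Phi_G(A)/L'$ lies in $\mathcal D_6$ and increases $\Phi_G$ by at least $|\nabla\Phi_G(A)|^2/(2L')$. This increase cannot exceed $L\eta^2$, so $\nabla\Phi_G(A)\approx0$.

The search runs through the candidates one at a time and uses only the recorded scalars. Its time and memory do not depend on $N$. ∎

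From now on we condition on a successful outcome of Lemma 5, and write $\Gamma=\Gamma_G$ and $\lambda=\lambda_G$. Rotate the coordinates of $u$ so that the estimate of $AA^T$ is diagonal. The hypotheses on $G$ are invariant under this rotation, which is undone at the end. We obtain known numbers $v_k\in[\beta/4,1]$ and $\kappa_k=\kappa_G(v_k)$ such that

$$AA^T\approx I-\operatorname{diag}(v_k),\qquad\nabla_kU_G(A)\approx\kappa_kA_k.\tag{16}$$

Here $A_k$ and $\nabla_kU_G$ are the $k$th rows, regarded as vectors.

### 3.4 The learning algorithm

We now turn the implicit matrix into explicit weights. Each row is trained in $m=\lceil4/(\beta\delta_1)\rceil$ blocks, and each block produces an estimate of that row. Let $j_k$ be the number of completed blocks of row $k$. Let $\hat J_k$ be the mean of their estimates, with $\hat J_k=0$ initially. Define

$$\rho_k(j)=\frac{1-v_k}{v_k+(1-v_k)j/m}.\tag{17}$$

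The next block is assigned to an unfinished row $k$ with the largest value $\rho=\rho_k(j_k)$. For this block, let $\Pi$ project onto the orthogonal complement of $\hat J_1,\dots,\hat J_K$. Set the query width, block length and learning rate to

$$t=\big[(1+\delta_1)K(1+\rho)\big]^{-1/2},\qquad n=\Big\lceil\frac{N\Gamma^2}{t^2\kappa_k^2\,m\,v_k}\Big\rceil,\qquad g=\frac{\Gamma}{t\kappa_kn}.\tag{18}$$

The order of the blocks and the numbers (18) are determined in advance. They satisfy $t^{-1}\le L$, $(1-t^2)^{-1}\le L$ and $n\ge N/L$. A block has three steps.

1. Draw $M$ fresh standard Gaussian triples $(x_0^i,u^i,\xi^i)$. Use probes to compute estimates $\hat\omega_i$ of
$$\omega_i=\Lambda(u^i,\xi^i)\,\partial_{u_k}G(x_0^i,u^i),$$
and put $\bar\omega=M^{-1}\sum_i|\hat\omega_i|$.

2. Use probes to estimate $(I-\Pi)A_k$, which lies in a known space of dimension at most $K$. Initialize $X$ to this estimate.

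3. Repeat the following $n$ times. Choose $i$ with probability proportional to $|\hat\omega_i|$. Draw a sign $\sigma=\pm1$ with mean $\operatorname{sign}(\hat\omega_i)\min(1,\bar\omega/\Gamma)$, and a fresh Gaussian $z$. Query $(x_0^i,B\xi^i+t\Pi z)$, receive $y$, and update
$$X\leftarrow X+g\,\sigma y\,\Pi z.\tag{19}$$

If the estimated weights are undefined or all zero, we use a uniform $i$ and a fair sign $\sigma$. The final $X$ is the estimate of the block. After all blocks, we return $J=(\hat J\hat J^T)^{-1/2}\hat J$, or an arbitrary admissible $J$ if the inverse does not exist.

Each block measures only the part $\Pi A_k$ that is still unknown, and $t$ increases as this part shrinks. This is the principle of feedback coding due to Schalkwijk and Kailath [14].

We count the queries. Since $\rho_k$ is decreasing and $1/(mv_k)\le\delta_1$, comparison with an integral gives

$$\frac1m\sum_{j=0}^{m-1}\big(1+\rho_k(j)\big)\le1-\log v_k+\delta_1\le(1+\delta_1)(1-\log v_k).$$

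By (14), $\kappa_k^2v_k\ge\lambda^2(1-\log v_k)$. The teacher-dependent factor $1-\log v_k$ cancels, and the total length of the blocks is at most

$$Km+\frac{(1+\delta_1)^2K^2\Gamma^2}{\lambda^2}N=Km+\Big(\frac{1+\delta_1}{1+2\delta_1}\Big)^2\alpha N\le Km+\alpha N-\delta_1N.$$

All other queries are polynomial in number, so the total is at most $\alpha N$. Each query and update costs $O(N)$ operations, and only polynomially many vectors are stored. The algorithm is therefore efficient.

### 3.5 Learning dynamics

Write the estimate of block $\ell$ as $X_\ell=\bar X_\ell+Z_\ell$, where $\bar X_\ell$ is its conditional mean at the beginning of step 3. Let $k(\ell)$ be its row. To measure how strongly a vector affects the performance, define the seminorm

$$[Z]=\big\langle(Z\cdot h_0(x_0,\xi))^2\big\rangle_{x_0,\xi}^{1/2}\le|Z|.$$

The next lemma says that the noise has the prescribed length but is negligible in this seminorm.

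**Lemma 6.** *It is likely that, for all blocks $\ell\ne\ell'$,*

$$|Z_\ell|^2\approx m\,v_{k(\ell)},\qquad Z_\ell\cdot Z_{\ell'}\approx0,\qquad AZ_\ell\approx0,\qquad[Z_\ell]\approx0.\tag{20}$$

*Proof.* We have $Z_\ell=g\sum_{\mu=1}^nd_\mu$, where $d_\mu$ is $\sigma y\Pi z$ minus its conditional mean. By (18), $Nng^2\le m$ and $Nng^2\approx mv_k$.

Since $(\sigma y)^2=1$, the $d_\mu$ are martingale differences with conditional covariance at most $I$. For a vector $e$ determined before the block, it follows that

$$\big\langle(e\cdot Z_\ell)^2\mid\text{past}\big\rangle\le ng^2|e|^2\le m|e|^2/N.$$

Apply this to the rows of $A$, to the earlier $Z_{\ell'}$, and to $h_0(x_0,\xi)$ with an independent anchor. The last three quantities in (20) have mean square at most $L/N$.

The mean subtracted in $d_\mu$ has norm at most one, and $|\Pi z|^2$ is chi-square with between $N-K$ and $N$ degrees of freedom. Hence $\langle\,||d_\mu|^2-N|\,\rangle=O(\sqrt N)$. Also, $\sum_{\mu'<\mu}d_{\mu'}\cdot d_\mu$ is a martingale sum with mean square at most $n^2N$. Therefore

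$$\big\langle\,\big||Z_\ell|^2-Nng^2\big|\,\big\rangle=O(ng^2\sqrt N)\le L/\sqrt N.$$

Markov's inequality completes the proof. ∎

**Lemma 7.** *It is likely that $\bar X_\ell\approx A_{k(\ell)}$ for every block.*

*Proof.* We use induction on the blocks. Condition on a past in which the assertion and (20) hold for all earlier blocks.

We first show that Lemma 2 applies. Consider a row $k'$ with $j=j_{k'}\ge1$. Since $\Pi\hat J_{k'}=0$, for $0\le c\le1$ we have

$$|\Pi A_{k'}|^2\le|A_{k'}-c\hat J_{k'}|^2\approx(1-c)^2(1-v_{k'})+c^2mv_{k'}/j.$$

Minimizing over $c$ gives

$$|\Pi A_{k'}|^2\le v_{k'}\rho_{k'}(j_{k'})+L\eta.$$

By (16), this also holds when $j_{k'}=0$. Finished rows have $\rho_{k'}(m)\le1$, and unfinished rows have $\rho_{k'}(j_{k'})\le\rho$. Consequently,

$$\sum_{k'}\rho_{k'}(j_{k'})\le K(1+\rho)-1.$$

From the definition of $Q$,

$$I-QQ^T=I-AA^T-\frac{A\Pi A^T}{t^{-2}-1}.\tag{21}$$

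Multiply on both sides by $\operatorname{diag}(v_{k'}^{-1/2})$. The term $I-AA^T$ becomes $I$, up to $L\eta$. The subtracted term is positive semidefinite, with trace at most

$$\frac{K(1+\rho)-1}{(1+\delta_1)K(1+\rho)-1}+L\eta\le\frac1{1+\delta_1}+L\eta.$$

For $\eta$ small enough, we conclude that

$$I-QQ^T\succeq(\delta_1\beta/8)\,I.\tag{22}$$

Lemma 2 now gives $\langle\omega_i^2\rangle\le L$. Let $h^i$ be the signal at the $i$th anchor of this block. By Chebyshev's inequality, (10) and (16), it is likely that

$$\frac1M\sum_i\omega_ih^i\approx t\kappa_k\Pi A_k,\qquad\frac1M\sum_i|\omega_i|\le\Gamma+L\eta.\tag{23}$$

These bounds are independent of $N$ because $|h^i|\le1$.

Next we check that the weights can be computed. Both $Q\xi^i$ and $QQ^T$ are explicit expressions in $A\xi^i$, $AA^T$ and the vectors $Ae$, where $e$ runs through an orthonormal basis of the range of $I-\Pi$. All of these can be probed. It is likely that all $|u^i|$, $|Q\xi^i|$ and $|e\cdot\xi^i|$ are at most $1/\eta$. On this event, (22) shows that $\log\Lambda$ has polynomially bounded derivatives with respect to $Q\xi^i$ and $QQ^T$ near their true values. Sufficiently accurate probes therefore give $|\hat\omega_i-\omega_i|\le\eta|\omega_i|$ for all $i$. They also give the initial value of $X$ within $\eta$.

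The conditional mean of each update is now determined by

$$\Gamma\langle\sigma y\Pi z\rangle=\min(1,\Gamma/\bar\omega)\,\frac1M\sum_i\hat\omega_ih^i\approx t\kappa_k\Pi A_k,$$

where we used (23) and $\Gamma\ge\delta$. Hence

$$\bar X_\ell\approx(I-\Pi)A_k+\Pi A_k=A_k.$$

The induction hypothesis was used only to obtain (22). The constants in the conclusion are therefore the same for every block, and errors do not accumulate. A union bound over the $Km\le L$ blocks, together with Lemma 6, completes the proof. ∎

*Proof of Proposition 1.* By Lemmas 6 and 7, $\hat J\approx A+\bar Z$, where row $k$ of $\bar Z$ is the mean of the $m$ noise vectors of that row. By (20),

$$\bar Z\bar Z^T\approx\operatorname{diag}(v_k),\qquad A\bar Z^T\approx0.$$

Together with (16), this gives $\hat J\hat J^T\approx I$. Thus $J\approx\hat J$, and $[J_k-A_k]\approx0$ for every $k$.

The segment from $rA$ to $rJ$ lies in $\mathcal D_6$. Integrating (11) along it gives

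$$|U_G(rJ)-U_G(rA)|\le L\sum_k[J_k-A_k]\approx0.$$

Using (12), $U_G\ge\Phi_G$, Lemma 5 and (15), we obtain

$$U_G(J)\ge U_G(A)-O(\delta^2)\ge\Phi^*-O(\delta^2)\ge U^*-O(\delta^2).$$

The last error is at most $\delta$, and the total failure probability is at most $L\eta\le\delta$. ∎

## 4 Learning curves

We smooth the sign function by

$$S_\tau(w)=\langle\operatorname{sign}(w+\tau\zeta)\rangle_\zeta,\qquad0\le S_\tau'\le1/\tau.$$

If $w$ is Gaussian with unit variance and any mean, its density is at most $1/\sqrt{2\pi}$. It follows that

$$\langle|S_\tau(w)-\operatorname{sign}w|\rangle\le\tau,\qquad\langle S_\tau'(w)\rangle\le\sqrt{2/\pi}.\tag{24}$$

### 4.1 The simple perceptron

The next lemma improves any given student. It contains Theorem 1, since $\sin\le1$.

**Lemma 8.** *Given a unit vector $J^0$, an efficient algorithm returns $J$ such that, with probability at least $1-\delta$,*

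$$E(J)\le E(J')+\frac{c_*\sin\angle(J^0,J')}{\sqrt\alpha}+\delta\quad\text{for all unit }J'.\tag{25}$$

*Proof.* Let $x_0$ be the component of the input along $J^0$, and apply Proposition 1 to the remaining $N-1$ coordinates. Take $K=1$, $\tau=\delta/10$ and

$$G_\theta=S_\tau(x_0\cos\theta+u\sin\theta),\qquad\Gamma_{G_\theta}=\sqrt{2/\pi}\,\sin\theta+\tau,$$

with $\theta$ on a grid of spacing $\tau$ in $[0,\pi]$. By (24), the hypotheses hold with $\tau^2$ in place of $\delta$. From the output $(G_\theta,J^\perp)$, form $J=J^0\cos\theta+J^\perp\sin\theta$.

A difference of errors is half a difference of correlations, and $\frac12\psi\sqrt{2/\pi}=c_*$. Thus (9) gives (25). The grid, the smoothing and the remaining additive terms contribute less than $4\tau$ in total. ∎

### 4.2 A schedule independent of the teacher

*Proof of Theorem 2.* We may assume $\alpha\ge4$, since otherwise the bounds hold with large enough constants. Start from any unit vector and apply Lemma 8 repeatedly, each time from the preceding output. Use accuracy $\delta'=\delta^2/100$ and the following query budgets, in units of $N$.

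- In the first phase, for $j=1,2,\dots$, make $\lfloor\alpha4^{-j}\rfloor$ steps with budget $2^{j-1}$.
- In the second phase, make one step with budget $\alpha2^{-i}$ for each $i=\lfloor\log_2\alpha\rfloor,\dots,3,2$, in this order.

Each phase costs at most $\alpha/2$. There are at most $2\alpha$ steps, so all succeed with probability at least $1-\delta$.

Consider a step with budget $\alpha'$. Let $e$ and $e'$ be the excess errors before and after it, and let $d$ be the initial angle to the nearest minimizer. Taking $J'$ in (25) to be the initial vector or that minimizer gives

$$e'\le\min\{e,\ d/\sqrt{\alpha'}\}+\delta'.\tag{26}$$

In particular, any bound reached during the schedule persists to the end, up to $2\alpha\delta'$. There are three cases.

- **Arbitrary teacher.** Two perceptrons at angle $d$ disagree with probability $d/\pi$, so $d\le\pi(e+2\epsilon_{\min})$. Each step with budget $64$ therefore gives $e'\le e/2+\epsilon_{\min}+\delta'$. There are $n_0=\lfloor\alpha/4^7\rfloor$ such steps. Before the last step of the schedule we thus have
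$$e\le2^{-n_0}+2\epsilon_{\min}+4\alpha\delta'.$$
The last step has budget $\alpha/4$. It leaves excess error at most $8\pi\epsilon_{\min}/\sqrt\alpha+\pi2^{-n_0}+\delta$, which proves (5).

- **Condition (6) with $\gamma=1$.** Here $d\le e/b$. Fix $j$ with $2^{j-1}\ge4/b^2$. Each of the $\lfloor\alpha4^{-j}\rfloor$ steps with this budget gives $e'\le e/2+\delta'$. This proves exponential decay.

- **Condition (6) with $\gamma>1$.** Put $q=\gamma/(2\gamma-2)$. By (26) and Young's inequality,
$$e'\le\frac{(e/b)^{1/\gamma}}{\sqrt{\alpha'}}+\delta'\le2^{-q-1}e+C_{b,\gamma}\,\alpha'^{-q}+\delta'.$$
The budgets double throughout the second phase. Summing the resulting geometric series gives a final excess of at most $C_{b,\gamma}\alpha^{-q}+2\delta'$, after enlarging the constant. ∎

For the reversed-wedge teacher, (2) gives

$$\frac{dE}{d\theta}=\frac{1-2e^{-a^2/(2\sin^2\theta)}}{\pi}.$$

The width $a_{c2}$ is where the local minimum at $\theta=0$ ties with the interior one [1]. For $a>a_{c2}$, the unique global minimum is at $\theta=0$ and has slope $1/\pi$, so (6) holds with $\gamma=1$. For $0<a\le a_{c2}$, the interior minimum is nondegenerate, so (6) holds with $\gamma=2$. In both cases $b$ depends only on $a$.

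Up to the accuracy $\delta$, the same algorithm therefore converges exponentially for every $a>a_{c2}$, including the window $a_{c2}<a\le a_{c1}$. For every smaller positive width, its excess error is $O(1/\alpha)$.

### 4.3 Students with hidden units

*Proof of Theorem 4.* Any weights $W_1,\dots,W_K$ can be written as $W_k=J^Tl_k$, where $JJ^T=I$ and the $l_k$ are unit vectors in $\mathbb R^K$. Restrict each $l_k$ to a $\tau$-net of the sphere and each $\theta_k$ to $\tau\mathbb Z\cap[-1/\tau,1/\tau]$. This raises the best error by $O(K\tau)$.

Extend $F$ multilinearly to $[-1,1]^K$, so that its partial derivatives are bounded by one. Let $\mathcal G$ consist of the functions

$$G(u)=F\big(S_\tau(l_1\cdot u-\theta_1),\dots,S_\tau(l_K\cdot u-\theta_K)\big),$$

with $x_0$ a dummy coordinate. There are $\tau^{-O(K^2)}$ of them. By (24), each is within $K\tau$ in $L^1$ of the corresponding unsmoothed network, and we may take $\Gamma_G=K\sqrt{2/\pi}$.

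Let $\tau$ be a small multiple of $\delta/K$, and apply Proposition 1 with a sufficiently high power of $\tau$ in place of $\delta$. Return the unsmoothed network. Its excess error is at most

$$\frac{\psi K^2}{2\sqrt\alpha}\,K\sqrt{2/\pi}+\delta=\frac{c_*K^3}{\sqrt\alpha}+\delta.\qquad∎$$

## 5 Remarks

With Gaussian inputs and freely chosen queries, an on-line perceptron attains the minimax order of the learning curve over all teachers. As $N\to\infty$, its worst-case excess error is within a factor of four of the best possible for any algorithm that returns a perceptron. We have not determined the exact minimax constant. We also do not claim that the factor $K^3$ or the rates in Theorem 2(b) are optimal. The exponents in Theorem 2(b) agree with those of Castro and Nowak [15] for active learning of a one-dimensional threshold.

The condition $N\ge\delta^{-C}$ can be removed at an additive cost, if off-line learning is allowed in small dimensions. There, exhaustive minimization of the training error on $\operatorname{poly}(1/\delta)$ random examples gives excess error $\delta$ in time $\exp(\operatorname{poly}(1/\delta))$, by the Vapnik–Chervonenkis bound. Hence, when $\epsilon_{\min}\le\nu$, in every dimension

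$$O\big(N(\nu^2/\varepsilon^2+\log(1/\varepsilon))\big)+\operatorname{poly}(1/\varepsilon)$$

queries suffice, with $O(N^2/\varepsilon^2)+\exp(\operatorname{poly}(1/\varepsilon))$ operations.

The search in Lemma 5 makes the algorithm impractical at moderate $N$. Some superpolynomial dependence on the accuracy is to be expected, at least for perceptrons with a threshold. For that class, an algorithm returning a near-best perceptron in time $\operatorname{poly}(N/\varepsilon)$ would refute the small-set expansion hypothesis [4].
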